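\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ER}{\mathrm{E}^{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Time series experiments and lagged causal effects:\\
sharp variance bounds and Landau's constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small a variance can safely be reported for the $q$ step $p$ lag causal effects of Bojinov and Shephard. These estimands move with the observed treatment path. Once $m=p+q\geq 1$, neither summing per-period variance bounds nor the usual correction for autocorrelation is conservative. We characterize all conservative quadratic variance estimators, in finite samples and for adaptive designs. The sharp bound solves a coefficient problem for bounded analytic functions. When the per-period estimates are white noise, it multiplies the usual standard error by Landau's constant $G_m\sim\pi^{-1}\log m$. We construct a confidence interval that is valid without any decay of carryover. Under fair coin randomization it is asymptotically the shortest valid interval at every member of a class of stationary Gaussian laws. At long lags the factor $G_m$ is unavoidable for general stationary outcomes, binary ones included.
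\end{abstract}

\section{Introduction}

In a randomized experiment the variance of an estimator depends on potential outcomes that are never seen together. Since Neyman (1923), analysts have therefore reported an estimable upper bound. Bojinov and Shephard (2019) carried this program over to a single unit treated repeatedly. Their $q$ step $p$ lag causal effect is the response at time $t$ to the treatment at time $t-p$. It averages over the $p$ later and the $q$ earlier treatments, and holds the rest of the past at its observed value. This makes the effect estimable under arbitrary carryover. It also makes the effect random.

What is the smallest variance that one can report for these effects? Write $m=p+q$. If $m=0$, the estimation errors are martingale differences, and the sum of the squared per-period estimates is conservative. If $m\geq1$, the errors overlap and can be correlated, which Theorem 1 of Bojinov and Shephard overlooks. One would expect a heteroskedasticity and autocorrelation consistent (HAC) estimator to repair this. It does not, because the estimand can move against its estimator in a way that leaves no trace in the data.

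The cost can be computed exactly. Suppose that the treatments are fair coin tosses and that the $T$ observed outcomes are i.i.d.\ $N(0,\sigma^2)$, independent of the treatments. The usual 95\% interval has half-length $1.96\times2\sigma/\sqrt T$. We show that the shortest valid interval has asymptotic half-length
\begin{equation}\label{eq:G}
1.96\times G_m\times\frac{2\sigma}{\sqrt T},\qquad
G_m=\sum_{k=0}^m\binom{2k}{k}^{2}16^{-k}.
\end{equation}
The numbers $G_m=1,\,5/4,\,89/64,\dots$ were found by Landau (1913) as the largest partial sums of a power series bounded by one in the unit disc. They grow like $\pi^{-1}\log m$. So the usual interval is too short by an unbounded factor, while the factor $\sqrt{m+1}$ supplied by the Cauchy--Schwarz inequality is far too large. The half-length (\ref{eq:G}) is attained by a variance estimator with no tuning parameters, built from a fractional integral of order one half of the per-period estimates.

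The paper is arranged as follows. Section \ref{s:setup} recalls the framework. Section \ref{s:var} characterizes the conservative quadratic estimators and derives the sharp bound. Section \ref{s:inf} turns the bound into a confidence interval. Section \ref{s:lower} gives matching lower bounds that apply to all procedures. Section \ref{s:other} discusses earlier work, Section \ref{s:multi} treats multiple units, Section \ref{s:num} gives numerical values and Section \ref{s:conc} concludes. The longer proofs are in the Appendix.

\section{The treatment path and lagged causal effects}\label{s:setup}

At times $t=1,2,\dots$ one unit receives a treatment $W_t\in\{0,1\}$. We write $X_t=2W_t-1$, and $x_t=2w_t-1$ for a realization. The real potential outcomes $Y_t(w_{1:t})$ are fixed, and $Y(\bullet)$ denotes the whole collection. The data are $W_t$ and $Y_t^{\mathrm{obs}}=Y_t(W_{1:t})$ for $t\leq T$. The following is assumed throughout.

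\begin{assumption}[Non-anticipating, probabilistic treatment]
Given $Y(\bullet)$ and $W_{1:t-1}$, the event $W_t=w$ has probability $\pi_t(w)\in(0,1)$, a known function of the earlier treatments and earlier observed outcomes.
\end{assumption}

The ``fair coin design'' has $\pi_t(w)=1/2$. We write $\ER$ for expectation over the treatments with $Y(\bullet)$ fixed. Let $\F_s=\sigma(W_{1:s})$, which is trivial for $s\leq0$, and put
\[
\E_s=\ER(\,\cdot\mid\F_s),\qquad \Delta_s=\E_s-\E_{s-1}.
\]

\begin{definition}[Bojinov and Shephard]
Fix $p,q\geq0$ and let $m=p+q$. For $t>m$ the $q$ step $p$ lag causal effect is
\[
\tau_t=2^{-m}\sum_{w^\dag\in\{0,1\}^q}\ \sum_{w\in\{0,1\}^p}
\bigl\{Y_t(W_{1:t-m-1},w^\dag,1,w)-Y_t(W_{1:t-m-1},w^\dag,0,w)\bigr\}.
\]
For $p<t\leq m$, replace $q$ by $t-p-1$. The estimand is $\bar\tau=n^{-1}\sum_{t=p+1}^T\tau_t$, where $n=T-p$.
\end{definition}

Their Horvitz--Thompson estimator is $\hat{\bar\tau}=n^{-1}\sum_{t=p+1}^TZ_t$, with per-period estimates
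\[
Z_t=2X_{t-p}\,Y_t^{\mathrm{obs}}\prod_{r=\max(1,t-m)}^{t}\frac1{2\pi_r(W_r)}.
\]
Summing over the paths $w_{t-m:t}$ gives $\E_{t-m-1}Z_t=\tau_t$. The multiplier of $Y^{\mathrm{obs}}_t$ is never zero and involves no outcome from time $t$ onward. Solving for the outcomes recursively, we see that \emph{every} adapted sequence $Z_{p+1},\dots,Z_T$ arises from some $Y(\bullet)$.

We set $Z_t=0$ unless $p<t\leq T$. The total error and its variance are
\[
S_T=n(\hat{\bar\tau}-\bar\tau)=\sum_t(Z_t-\E_{t-m-1}Z_t),\qquad V_T=\ER(S_T^2).
\]
A statistic $\widehat V$ is ``conservative'' if $\ER(\widehat V)\geq V_T$ for every $Y(\bullet)$.

\begin{example}\label{ex:ar}
Take the fair coin design with $p=1$ and $q=0$. Let $Y_1=0$ and, for $t\geq2$,
\[
Y_t(w_{1:t})=\tfrac12+\tfrac14x_{t-1}x_t-\tfrac12x_{t-2}x_{t-1}Y_{t-1}(w_{1:t-1}),
\]
where the last term is zero at $t=2$. This is a potential autoregression in the sense of Bojinov and Shephard. It is bounded, and its carryover decays geometrically. For $t\geq3$,
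\[
Z_t=-\tfrac12Z_{t-1}+\tfrac12X_t+X_{t-1},\qquad Z_t-\tau_t=\tfrac12X_t+\tfrac34X_{t-1}.
\]
So adjacent errors have covariance $3/8$, and $V_T/T\to25/16$. But the filter $(1+2z)/(2+z)$ that takes $X$ to $Z$ has modulus one on the unit circle. Up to a transient, $Z_t$ is therefore white noise with variance one, and every consistent estimator of its long-run variance converges to $1$.
\end{example}

\section{Estimation error and conservative variances}\label{s:var}

\subsection{All conservative quadratic estimators}

The errors become martingale differences once they are grouped by the treatment that caused them.

\begin{lemma}\label{l:mart}
Let $D_s=\Delta_s(Z_s+\dots+Z_{s+m})$. Then $S_T=\sum_{s=1}^TD_s$ and $V_T=\sum_{s=1}^T\ER(D_s^2)$.
\end{lemma}

Proof. Write $Z_t-\E_{t-m-1}Z_t=\sum_{s=t-m}^t\Delta_sZ_t$ and exchange the sums. Each $D_s$ is $\F_s$-measurable with $\E_{s-1}D_s=0$.

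\medskip
Below, vectors are indexed by $p+1,\dots,T$ and extended by zero.

\begin{theorem}[Conservative quadratic estimators]\label{t:quad}
Let $Q$ be a non-random symmetric matrix. Then $Z'QZ$ is conservative if and only if, for every $s=1,\dots,T$,
\begin{equation}\label{eq:Q}
v'Qv\geq(v_s+\dots+v_{s+m})^2\quad\text{for all $v$ such that $v_t=0$ for $t<s$.}
\end{equation}
\end{theorem}

Proof. Suppose (\ref{eq:Q}) holds. The case $s=1$ gives $Q\succeq0$. The terms of $Z=\ER Z+\sum_s\Delta_sZ$ are uncorrelated, so
\[
\ER(Z'QZ)\geq\sum_s\ER\{(\Delta_sZ)'Q(\Delta_sZ)\}.
\]
Since $\Delta_sZ_t=0$ for $t<s$, the right side is at least $\sum_s\ER(D_s^2)=V_T$.

Conversely, fix $s$ and $v$ as in (\ref{eq:Q}). Set all outcomes before time $s$ to zero, and choose the later ones so that $Z_t=v_t\{W_s-\pi_s(1)\}/\sqrt{\pi_s(0)\pi_s(1)}$. Then $\ER(Z'QZ)=v'Qv$ and $V_T=(v_s+\dots+v_{s+m})^2$.

\subsection{Lag windows and Landau's constants}

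All power series in this paper have real coefficients. For $f=\sum_kf_kz^k$, write $[z^m]f=f_m$, $\|f\|^2=\sum_kf_k^2$ and
\[
\Lambda_m(f)=f_0+\dots+f_m=[z^m]\,\frac{f(z)}{1-z}.
\]
A ``Schur function'' is a series $\beta$ with $|\beta(z)|\leq1$ for $|z|<1$. Let
\[
\lambda(z)=\sum_{k=0}^m\lambda_kz^k,\qquad\lambda_k=\binom{2k}k4^{-k}.
\]
This is the Taylor polynomial of $(1-z)^{-1/2}$, so $\Lambda_m(f)=[z^m]\lambda^2f$. Also $\|\lambda\|^2=G_m=\pi^{-1}\log(m+1)+O(1)$, by Stirling's formula.

Landau (1913) showed that the maximum of $\Lambda_m(\beta)$ over Schur functions is $G_m$. We recall his argument. First, $[z^m]\lambda^2\beta\leq\|\lambda\|\,\|\lambda\beta\|\leq G_m$. Second, the $\lambda_k$ are positive and strictly decreasing, so $\lambda$ has no zero in the closed unit disc. Hence
\begin{equation}\label{eq:beta}
\beta^*(z)=z^m\lambda(1/z)/\lambda(z)
\end{equation}
is a Schur function of modulus one on the circle, and $\Lambda_m(\beta^*)=[z^m]\lambda(z)z^m\lambda(1/z)=G_m$. The filter in Example \ref{ex:ar} is $\beta^*$ for $m=1$.

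Let $L$ be the lag operator. For a polynomial $b$ put
\[
\widehat V_b=\sum_{t\in\mathbb Z}\{b(L)Z_t\}^2=\sum_{s,t}\kappa_{t-s}Z_sZ_t,\qquad\kappa_h=\sum_jb_jb_{j+|h|}.
\]
By the Fej\'er--Riesz theorem, every finitely supported positive semidefinite lag window with $\kappa_0=1$ arises in this way, with $\|b\|=1$ and with $b$ free of zeros in the open unit disc.

\begin{theorem}[Lag window estimators]\label{t:hac}
Let the polynomial $b$ have no zeros in the open unit disc. Put $a(z)=1/\{(1-z)b(z)\}$ and $A_m(b)=a_0^2+\dots+a_m^2$.
\begin{enumerate}
\item[(i)] $C\,\widehat V_b$ is conservative for every $T$ if and only if $C\geq A_m(b)$.
\item[(ii)] $A_m(b)\|b\|^2\geq G_m^2$, with equality when $b=\lambda$.
\end{enumerate}
In particular, the ``Landau estimator''
\begin{equation}\label{eq:VL}
\widehat V_{\mathrm L}=G_m\sum_{t=p+1}^{T+m}\Bigl(\sum_{k=0}^m\lambda_kZ_{t-k}\Bigr)^2
\end{equation}
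is conservative for all $T$, $p$ and $q$.
\end{theorem}

Proof. For $v$ as in (\ref{eq:Q}), let $\theta(z)=\sum_kv_{s+k}z^k$. By Theorem \ref{t:quad}, $C\widehat V_b$ is conservative for every $T$ exactly when $C\|b\theta\|^2\geq\Lambda_m(\theta)^2$ for all polynomials $\theta$. Now $\Lambda_m(\theta)=[z^m]\,a\cdot b\theta$, and the functional $f\mapsto[z^m]af$ has squared norm $A_m(b)$. The polynomial $b$ is an outer function, so by Beurling's theorem its polynomial multiples are dense among square summable series (Duren, 1970, Ch.~7). This proves (i).

For (ii), $G_m^2=([z^m]\,a\cdot b\beta^*)^2\leq A_m(b)\|b\beta^*\|^2=A_m(b)\|b\|^2$. If $b=\lambda$, then $a_k=\lambda_k$ for $k\leq m$, and so $A_m(\lambda)=G_m$.

\begin{example}
The Newey and West (1987) window $\kappa_h=(1-|h|/H)_+$ has $a(z)=\sqrt H/(1-z^H)$. It must be multiplied by $H\lceil(m+1)/H\rceil\geq m+1$. So no bandwidth has a better worst case than $H=1$, which ignores autocorrelation altogether.
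\end{example}

\subsection{Proxies and the sharp bound}

When $Z_t$ can be forecast, the bound can be reduced. Let $\bZ_t=(Z_{t-m},\dots,Z_t)'$. For a vector or series $\theta$, let $M(\theta)$ be the lower triangular matrix with entries $\theta_{i-j}$, $0\leq j\leq i\leq m$. For $\Gamma\succeq0$ define
\[
\V(\Gamma)=\max\bigl\{(\theta_0+\dots+\theta_m)^2:\ M(\theta)M(\theta)'\preceq\Gamma\bigr\}.
\]
The function $\V$ is monotone and homogeneous of degree one. Its square root is the value of a semidefinite program in $m+1$ variables.

\begin{theorem}[Variance bound]\label{t:bound}
For any $\F_{t-m-1}$-measurable proxy vectors $\bc_t$,
\[
V_T\leq\V\Bigl(\sum_{t=p+1}^{T+m}\ER\{(\bZ_t-\bc_t)(\bZ_t-\bc_t)'\}\Bigr).
\]
\end{theorem}

Proof. See Appendix \ref{a:bound}.

\medskip
Consider a stationary process with Wold representation $\mu+\psi(L)e_t$, where $\psi_0>0$ and the innovations $e_t$ have variance one. The errors of the best linear forecasts of its next $m+1$ values have covariance matrix $M(\psi)M(\psi)'$. The bound then has a classical form.

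\begin{lemma}\label{l:schur}
If $\psi_0\neq0$, then $\V\{M(\psi)M(\psi)'\}$ equals
\[
v_m(\psi)=\max\bigl\{\Lambda_m(\psi\beta)^2:\ \beta\text{ is a Schur function}\bigr\}.
\]
\end{lemma}

Proof. We have $M(fg)=M(f)M(g)$, so the constraint on $\theta$ says that $M(\theta/\psi)$ has operator norm at most one. By Schur (1917), $c_0,\dots,c_m$ are the first coefficients of an analytic function bounded by one in the disc if and only if $M(c)$ has norm at most one. Taking real parts of the coefficients preserves the bound.

\begin{example}
White noise has $v_m(\psi)=G_m^2\psi_0^2$. In general $v_0(\psi)=\psi_0^2$. For $m=1$ the constraint is $|\beta_1|\leq1-\beta_0^2$. With $r=1+\psi_1/\psi_0$, this gives $v_1(\psi)=\psi_0^2(1+r^2/4)^2$ if $|r|\leq2$, and $v_1(\psi)=\psi_0^2r^2$ otherwise. A HAC estimator targets $\psi(1)^2$ instead.
\end{example}

\section{Randomization inference}\label{s:inf}

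From now on $p$ and $q$ are fixed as $T\to\infty$.

\begin{definition}
The potential outcomes are ``regular'' if $\sum_{t\leq T}\ER(Z_t^4)=O(T)$ and $T^{-1}\sum_{s\leq T}\E_{s-1}(D_s^2)$ converges in probability to a constant $\omega^2>0$. A sequence of intervals $I_T$ is ``valid'' at level $1-\alpha$ if $\liminf_T\Pr(\bar\tau\in I_T)\geq1-\alpha$ for every regular $Y(\bullet)$.
\end{definition}

For $m=0$ the second requirement is the one in the central limit theorem of Bojinov and Shephard. Regularity does not require carryover to decay.

To estimate the bound, put $\bx_t=(1,Z_{t-m-1},\dots,Z_{t-m-K})'$ with $K=\lceil\log T\rceil$. With sums over $p<t\leq T+m$, let $\widehat B$ minimize $\sum_t\|\bZ_t-B\bx_t\|^2+T^{3/4}\|B\|_F^2$, and set
\[
\widehat\Gamma=\sum_t(\bZ_t-\widehat B\bx_t)(\bZ_t-\widehat B\bx_t)'+T^{3/4}I,\qquad\widehat V_*=\V(\widehat\Gamma).
\]
We have not tried to optimize these tuning choices. Let $\Phi$ be the standard normal distribution function and $z_u=\Phi^{-1}(1-u)$.

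\begin{theorem}[Confidence intervals]\label{t:ci}
\
\begin{enumerate}
\item[(i)] If $Y(\bullet)$ is regular, then $S_T/\sqrt T\to N(0,\omega^2)$ in distribution.
\item[(ii)] The intervals $\hat{\bar\tau}\pm z_{\alpha/2}\widehat V_*^{1/2}/n$ and $\hat{\bar\tau}\pm z_{\alpha/2}\widehat V_{\mathrm L}^{1/2}/n$ are valid.
\item[(iii)] Suppose the sample mean and autocovariances of $Z$ converge in probability to those of a process with Wold representation $\mu+\psi(L)e_t$. Then $\widehat V_*/T\leq v_m(\psi)+o_p(1)$.
\end{enumerate}
\end{theorem}

Proof. See Appendix \ref{a:ci}.

\section{Lower bounds for all procedures}\label{s:lower}

The estimators above use only first and second moments of $Z$. A method that looked at all the data could recognize Example \ref{ex:ar}, and one might hope that such a method would do better. We now show that the extra error can be hidden completely. This section uses the fair coin design.

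A ``prior'' is a law for $Y(\bullet)$, drawn independently of the treatments. Its ``observed law'' $P$ is the resulting law of $(W_t,Y^{\mathrm{obs}}_t)_{t\geq1}$. Priors are only a device: a guarantee that holds for each fixed $Y(\bullet)$ also holds on average. We write $\E$ for expectation over both the prior and the treatments. For a given $P$ and a number $v$, consider three statements.
\begin{enumerate}
\item[(A)] Every sequence of non-negative conservative statistics $\widetilde V$ has $\liminf_T\E_P(\widetilde V)/T\geq v$.
\item[(B)] Every sequence of estimators $\tilde\tau$ has $\sup\,\liminf_TT\,\E(\tilde\tau-\bar\tau)^2\geq v$, where the supremum is over priors with observed law $P$.
\item[(C)] Every valid sequence of intervals has $\liminf_T\sqrt T\,\E_P|I_T|\geq2z_{\alpha/2}\sqrt v$.
\end{enumerate}
These are statements about the single law $P$, and the procedures may be tailored to it. Below, $X_s$ for $s\leq0$ are extra independent fair signs.

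\begin{theorem}[Gaussian laws]\label{t:gauss}
Under $P$ let $Y_t^{\mathrm{obs}}=X_{t-p}\zeta_t/2$, so that $Z_t=\zeta_t$ for $p<t\leq T$. Here $\zeta$ is a stationary Gaussian process with Wold representation $\mu+\psi(L)e_t$, independent of $X$. Then (A), (B) and (C) hold with $v=v_m(\psi)$.

The estimator $\hat{\bar\tau}$ attains the bound in (B), and the interval based on $\widehat V_*$ attains the bound in (C).
\end{theorem}

Proof. See Appendix \ref{a:gauss}.

\medskip
Taking $\mu=0$ and $\psi=2\sigma$ gives (\ref{eq:G}). In that case $\widehat V_{\mathrm L}$ attains both (A) and (C). Under the fair coin design $\hat{\bar\tau}$ does not depend on $q$. So stepping leaves the point estimate unchanged, yet it lengthens the shortest valid interval by the factor $G_{p+q}/G_p$.

The next result shows that the logarithm is not special to Gaussian data. It concerns data that have exactly the law they would have if the treatment did nothing.

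\begin{theorem}[General stationary outcomes]\label{t:univ}
Let $(y_t)$ be stationary and ergodic, with variance $\sigma^2>0$ and a finite moment of some order above four. Suppose $\E(y_h\mid y_0,y_{-1},\dots)\to0$ in probability as $h\to\infty$. Under $P$ let $Y^{\mathrm{obs}}_t=y_t$, independently of the treatments.

There are numbers $\delta_p\to0$, depending only on $\alpha$ and the law of $y$, such that for all $p$ and $q$, (A) and (B) hold with
\[
v=(1-\delta_p)\,4\sigma^2G_m^2.
\]
If the $y_t$ are i.i.d., then (C) also holds with this $v$.
\end{theorem}

Proof. See Appendix \ref{a:univ}.

\medskip
Here the $Z_t$ are uncorrelated with mean zero, so $\E_P(\widehat V_{\mathrm L})=4\sigma^2G_m^2n$. The Landau estimator is therefore optimal at long lags, including its constant. The theorem covers stable autoregressions and, after centering, i.i.d.\ binary outcomes. Every finite treatment path has positive probability, so if the observed outcomes are binary then almost surely all the potential outcomes are too. Knowing that the outcomes are binary therefore does not remove the logarithm.

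\section{Connection to other work}\label{s:other}

\subsection{Bojinov, Rambachan and Shephard}

The estimands, the estimator and the use of proxies are from Bojinov and Shephard (2019), whose arXiv version we follow. Their Theorem 1 deduces from $\E_{t-m-1}(Z_t-\tau_t)=0$ that the errors are uncorrelated. This follows only for errors more than $m$ periods apart, and Example \ref{ex:ar} is a counterexample to the general claim. The same step enters the time-averaged results in Section 3.3 of Bojinov, Rambachan and Shephard (2021). The exact randomization tests and the case $m=0$ are unaffected.

Under the fair coin design, their estimated variance bound is at most $(2-2^{-m})\sum_tZ_t^2$.\footnote{We restore the scale factor $2^{-2p}$, which the proof of their Lemma 1 sets aside and which appears in their stepped version. We use the larger of the constants in the statement and the proof of that lemma.} Since $G_m^2>2-2^{-m}$ for every $m\geq1$, it is below the floor in Theorem \ref{t:gauss} for white noise.

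Our upper bounds use only that $Z_t$ is adapted and that $\tau_t=\E_{t-m-1}Z_t$. They therefore apply to other effects that condition on the observed past, such as those of Bojinov, Rambachan and Shephard (2021) and Papadogeorgou et al.\ (2022).

\subsection{Lin, Ding et al}

Lin and Ding (2025) prove that HAC estimators are asymptotically conservative in time series experiments with decaying carryover. Their estimands average over the whole treatment path and so are not random. Glinnan (2026), Park and Wager (2026) and Yap (2026) also bound variances around non-random centers under dependence. There is no conflict with our results. In Example \ref{ex:ar} the HAC estimator is correct for $\hat{\bar\tau}-\ER(\bar\tau)$ and too small for $\hat{\bar\tau}-\bar\tau$.

\subsection{Neyman, Aronow et al}

For cross-sectional experiments, Robins (1988) and Aronow, Green and Lee (2014) sharpened Neyman's bound given the marginal laws of the outcomes. Harshaw, Middleton and S\"avje (2021) select quadratic variance bounds under interference by convex programming. Theorem \ref{t:quad} is in their spirit. The new feature is that a path-dependent estimand imposes a separate matrix inequality for each time $s$.

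\subsection{Landau, Schur and non-fundamental shocks}

The complex analysis is classical. Extremal problems such as $v_m(\psi)$ go back to Landau (1913), Schur (1917) and Sz\'asz (1918). The same square root of the summation operator is used for differentially private counting by Fichtenberger, Henzinger and Upadhyay (2023). The regrouping in Lemma \ref{l:mart} is standard in martingale approximation (Gordin, 1969).

That a filter of modulus one is invisible in Gaussian data is the basis of the literature on non-fundamental shocks (Lippi and Reichlin, 1994). Plagborg-M\o ller and Wolf (2022) derive sharp bounds on variance decompositions when shocks are not invertible. In our lower bounds the hidden shocks are the experimenter's own coin tosses, multiplied by unobserved features of the potential outcomes.

\section{Multiple units}\label{s:multi}

Suppose several units are randomized independently and do not interfere with each other. Their errors are then independent with mean zero. For non-random weights $c_i$, the statistic $\sum_ic_i^2\widehat V_{\mathrm L,i}/n_i^2$ is therefore conservative for the variance of $\sum_ic_i(\hat{\bar\tau}_i-\bar\tau_i)$.

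Clustering by unit is not an alternative, however many units there are. It corresponds to taking every entry of $Q$ equal to one. If $n\geq m+2$, condition (\ref{eq:Q}) fails at $s=p+1$ for the vector with $v_s=1$, $v_{s+m+1}=-1$ and zeros elsewhere. For the potential outcomes built from this $v$ in the proof of Theorem \ref{t:quad}, every unit's estimate is exactly zero, while its error is never zero.

\section{Numerical illustration}\label{s:num}

Under the fair coin design, choose potential outcomes with $Z_t=\sum_{k<t}\beta^*_kX_{t-k}$, where $\beta^*$ is given by (\ref{eq:beta}). These are bounded, $Z_t$ is asymptotically white noise with variance one, and $S_T/\sqrt T\to N(0,G_m^2)$. A nominal 95\% HAC interval then has limiting coverage $2\Phi(1.96/G_m)-1$, which tends to zero with $m$. Table \ref{tab} evaluates these formulas.

\begin{table}[h]
\centering
\begin{tabular}{l|rrrrrr}
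$m=p+q$ & 0 & 1 & 2 & 4 & 10 & 100\\ \hline
Sharp variance factor $G_m^2$ & 1 & 1.56 & 1.93 & 2.44 & 3.32 & 6.42\\
Cauchy--Schwarz factor $m+1$ & 1 & 2 & 3 & 5 & 11 & 101\\
Coverage of the 95\% HAC interval & 0.95 & 0.88 & 0.84 & 0.79 & 0.72 & 0.56
\end{tabular}
\caption{Variance factors and limiting coverage when the per-period estimates are white noise.}
\label{tab}
\end{table}

\section{Conclusion}\label{s:conc}

Conditioning on the observed past makes lagged causal effects estimable, but it changes their standard errors. The estimation error keeps only the first $m+1$ terms of the response to each treatment, and a partial response can be larger than the whole. For white noise the largest possible excess is Landau's constant, and the estimator (\ref{eq:VL}) allows for exactly that.

Our intervals assume that $m$ is fixed and that the conditional variances stabilize. The lower bounds of Section \ref{s:lower} are proved only for the fair coin design. We have not determined the exact bound for non-Gaussian laws at a fixed lag, where higher moments may help.

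\section*{References}
{\small
\begin{description}
\item Aronow, P.~M., D.~P. Green and D.~K.~K. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42, 850--871.
\item Bojinov, I., A. Rambachan and N. Shephard (2021). Panel experiments and dynamic causal effects: a finite population perspective. \emph{Quantitative Economics} 12, 1171--1196. arXiv:2003.09915.
\item Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{Journal of the American Statistical Association} 114, 1665--1682. arXiv:1706.07840.
\item Duren, P.~L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.
\item Fichtenberger, H., M. Henzinger and J. Upadhyay (2023). Constant matters: fine-grained error bound on differentially private continual observation. \emph{International Conference on Machine Learning}.
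\item Glinnan, T. (2026). Design-based inference for time-series GMM. arXiv:2606.31685.
\item Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady} 10, 1174--1176.
\item Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Harshaw, C., J.~A. Middleton and F. S\"avje (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23, 169--192.
\item Landau, E. (1913). Absch\"atzung der Koeffizientensumme einer Potenzreihe. \emph{Archiv der Mathematik und Physik} 21, 42--50 and 250--255.
\item Lin, Z. and P. Ding (2025). Unifying regression-based and design-based causal inference in time-series experiments. arXiv:2510.22864.
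\item Lippi, M. and L. Reichlin (1994). VAR analysis, nonfundamental representations, Blaschke matrices. \emph{Journal of Econometrics} 63, 307--325.
\item Newey, W.~K. and K.~D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica} 55, 703--708.
\item Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} 5 (1990), 465--472.
\item Papadogeorgou, G., K. Imai, J. Lyall and F. Li (2022). Causal inference with spatio-temporal data: estimating the effects of airstrikes on insurgent violence in Iraq. \emph{Journal of the Royal Statistical Society B} 84, 1969--1999.
\item Park, B. and S. Wager (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.
\item Plagborg-M\o ller, M. and C.~K. Wolf (2022). Instrumental variable identification of dynamic variance decompositions. \emph{Journal of Political Economy} 130, 2164--2202.
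\item Robins, J.~M. (1988). Confidence intervals for causal parameters. \emph{Statistics in Medicine} 7, 773--785.
\item Schur, I. (1917). \"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind. \emph{Journal f\"ur die reine und angewandte Mathematik} 147, 205--232.
\item Sz\'asz, O. (1918). Ungleichungen f\"ur die Koeffizienten einer Potenzreihe. \emph{Mathematische Zeitschrift} 1, 163--183.
\item Wiener, N. (1939). The ergodic theorem. \emph{Duke Mathematical Journal} 5, 1--18.
\item Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{description}}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{t:bound}}\label{a:bound}

Let $J$ be the matrix that shifts a vector in $\mathbb R^{m+1}$ down by one place, and let $\one$ be the vector of ones. Put $\mathcal A(\Sigma)=\sum_{j=0}^mJ^j\Sigma(J^j)'$. The columns of $M(\theta)$ are the $J^j\theta$, so $M(\theta)M(\theta)'=\mathcal A(\theta\theta')$. We claim that
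\begin{equation}\label{eq:rank}
\Sigma\succeq0\ \text{ and }\ \mathcal A(\Sigma)\preceq\Gamma\quad\Longrightarrow\quad\one'\Sigma\one\leq\V(\Gamma).
\end{equation}
We may assume $\one'\Sigma\one>0$. Put $\theta=\Sigma\one/\sqrt{\one'\Sigma\one}$. The Cauchy--Schwarz inequality gives $\theta\theta'\preceq\Sigma$, so $\mathcal A(\theta\theta')\preceq\Gamma$. Since $(\one'\theta)^2=\one'\Sigma\one$, the claim follows.

Now let $\bd_s=(\Delta_sZ_s,\dots,\Delta_sZ_{s+m})'$. These vectors are martingale differences, they vanish unless $1\leq s\leq T$, and $D_s=\one'\bd_s$. Since $\Delta_sZ_t=0$ for $t<s$,
\begin{equation}\label{eq:u}
\bu_t:=\bZ_t-\E_{t-m-1}\bZ_t=\sum_{j=0}^mJ^j\bd_{t-m+j}\qquad\text{for all }t\in\mathbb Z.
\end{equation}
Note that $\bu_t=0$ unless $p<t\leq T+m$. With $\Sigma=\sum_s\ER(\bd_s\bd_s')$ we obtain
\[
\mathcal A(\Sigma)=\sum_t\ER(\bu_t\bu_t')\preceq\sum_{t=p+1}^{T+m}\ER\{(\bZ_t-\bc_t)(\bZ_t-\bc_t)'\}.
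\]
As $V_T=\one'\Sigma\one$, (\ref{eq:rank}) gives the theorem. The argument is unchanged if every $\ER$ also averages over a prior.

\subsection{Proof of Theorem \ref{t:ci}}\label{a:ci}

(i) By Jensen's inequality, $\sum_s\ER\|\bd_s\|^4=O(T)$. So the martingale difference array $D_s/\sqrt T$ satisfies Lyapunov's condition, and the sum of its conditional variances tends to $\omega^2$. The martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). The same moment bound gives $\sum_s(D_s^2-\E_{s-1}D_s^2)=O_p(\sqrt T)$, so $T^{-1}\sum_sD_s^2\to\omega^2$ in probability.

(ii) Completing the square in the ridge regression shows that, for every $B$,
\begin{equation}\label{eq:ridge}
\widehat\Gamma-T^{3/4}I+T^{3/4}\widehat B\widehat B'\preceq\sum_t(\bZ_t-B\bx_t)(\bZ_t-B\bx_t)'+T^{3/4}BB'.
\end{equation}
Taking $B=0$ and then traces gives $\|\widehat B\|_F=O_p(T^{1/8})$.

If $g_t$ is $\F_t$-measurable and $\E_{t-m-1}g_t=0$, then $\sum_tg_t$ is a sum of $m+1$ martingales, and so $\ER(\sum_tg_t)^2\leq(m+1)\sum_t\ER(g_t^2)$. Apply this, entry by entry, to the cross terms in the expansion of $\bu_t\bu_t'$ given by (\ref{eq:u}), to $\bu_t(\E_{t-m-1}\bZ_t)'$ and to $\bu_t\bx_t'$. With $\Sigma_T=\sum_s\bd_s\bd_s'$, the fourth moment bound yields
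\begin{gather*}
\sum_t\bu_t\bu_t'=\mathcal A(\Sigma_T)+O_p(\sqrt T),\qquad
\sum_t\bu_t(\E_{t-m-1}\bZ_t)'=O_p(\sqrt T),\\
\Bigl\|\sum_t\bu_t\bx_t'\Bigr\|_F=O_p(\sqrt{KT}).
\end{gather*}
Write $\bZ_t-\widehat B\bx_t=\bu_t+\mathbf r_t$, where $\mathbf r_t=\E_{t-m-1}\bZ_t-\widehat B\bx_t$. Then $\sum_t\bu_t\mathbf r_t'=O_p(T^{5/8}\sqrt K)=o_p(T^{3/4})$. Dropping $\sum_t\mathbf r_t\mathbf r_t'\succeq0$, we find that $\widehat\Gamma\succeq\mathcal A(\Sigma_T)$ with probability tending to one. On that event (\ref{eq:rank}) gives $\widehat V_*\geq\sum_sD_s^2$. With (i), this proves that the first interval is valid.

For the second, view $\lambda$ as a column vector and let $\tilde\lambda=(\lambda_m,\dots,\lambda_0)'$. Then $\Lambda_m(\theta)=[z^m]\lambda\theta\lambda=\tilde\lambda'M(\theta)\lambda$, so $\V(\Gamma)\leq G_m\tilde\lambda'\Gamma\tilde\lambda$. Using (\ref{eq:ridge}) with $B=0$,
\begin{equation}\label{eq:dom}
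\widehat V_*\leq\widehat V_{\mathrm L}+G_m^2T^{3/4}.
\end{equation}
Hence $\widehat V_{\mathrm L}/T\geq\omega^2-o_p(1)$ as well.

(iii) For the limiting process, let $\Gamma_k$ be the error covariance of the best linear predictor of $\bZ_t$ from $1,Z_{t-m-1},\dots,Z_{t-m-k}$. Inserting that predictor in (\ref{eq:ridge}) gives $\widehat\Gamma/T\preceq\Gamma_k+o_p(1)I$. As $k\to\infty$, $\Gamma_k$ tends to the positive definite matrix $M(\psi)M(\psi)'$. So for each $\epsilon>0$ we have $\widehat\Gamma/T\preceq(1+\epsilon)M(\psi)M(\psi)'$ with probability tending to one. Monotonicity, homogeneity and Lemma \ref{l:schur} finish the proof.

\subsection{Hiding the error}\label{a:hide}

Both lower bounds come from priors under which the error is close to a normal variable that is independent of the data.

\begin{lemma}\label{l:floor}
Let $v_0>0$ and $0<\epsilon<1-\alpha$. Suppose that under a prior with observed law $P$ there are standard normal variables $N_T$, each independent of the data, with
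\[
\limsup_T\E\bigl(S_T/\sqrt{Tv_0}-N_T\bigr)^2\leq\epsilon^2.
\]
Then (A) and (B) hold with $v=(1-\epsilon)^2v_0$. If almost every $Y(\bullet)$ is regular, then every valid sequence of intervals satisfies
\[
\liminf_T\sqrt T\,\E_P|I_T|\geq2\sqrt{v_0}\,\bigl(z_{(\alpha+\epsilon)/2}-\sqrt\epsilon\bigr).
\]
\end{lemma}

Proof. For any estimator, $n(\tilde\tau-\bar\tau)=S_T-g$, where $g$ is a function of the data. By independence, $N_T-g/\sqrt{Tv_0}$ has $L^2$ norm at least one. The triangle inequality gives (B). Taking $g=0$ gives (A), since $\E_P(\widetilde V)\geq\E(S_T^2)$.

For intervals, Fatou's lemma shows that the coverage under the prior is at least $1-\alpha-o(1)$. By Chebyshev's inequality, $|S_T/\sqrt{Tv_0}-N_T|\leq\sqrt\epsilon$ outside an event of probability at most $\epsilon+o(1)$. When this inequality and $\bar\tau\in I_T$ both hold, $N_T$ lies in an interval determined by the data, of length $H_T=n|I_T|/\sqrt{Tv_0}+2\sqrt\epsilon$. By independence and the concavity of $\Phi$ on $[0,\infty)$,
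\[
1-\alpha-\epsilon-o(1)\leq\E\{2\Phi(H_T/2)-1\}\leq2\Phi(\E H_T/2)-1.
\]
Rearranging gives the result.

\medskip
Call a Schur function ``damped'' if $|\beta(z)|\leq C|1-z|$ for some $C$. For $0<r<1$, the function $(1+r)(1-z)/\{2(1-rz)\}$ is a damped Schur function, and its coefficients tend to $1,0,0,\dots$ as $r\to1$. Multiplying by it shows that every Schur function is a coefficientwise limit of damped ones.

Fix a damped $\beta$ and a block length $\ell\geq1$. Block $j\in\mathbb Z$ consists of the $\ell$ times starting at $t_j=(j-1)\ell+1$. Take the following sequences, independent of each other and of $X$: i.i.d.\ standard normal $\xi_j$, i.i.d.\ uniform $U_j$, and a centered stationary Gaussian $\nu_j$ with spectral density $(1-|\beta|^2)/(2\pi)$. Put
\[
\eta_j=X_{t_j}\xi_j,\qquad e_j=\sum_{k\geq0}\beta_k\eta_{j-k}+\nu_j,\qquad R_k=\eta_1+\dots+\eta_k.
\]
Our priors will draw everything except $X_1,X_2,\dots$, and the potential outcomes will be obtained by replacing $X_{1:t}$ with $x_{1:t}$. Thus $\E_s$ is conditional expectation given $X_{1:s}$ and all the variables drawn by the prior.

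\begin{lemma}\label{l:core}
The $e_j$ are i.i.d.\ standard normal, and $(\eta,\nu)$ is independent of $(X,U)$. For large $k$ there is a standard normal function $N_k^*$ of $(\eta,\nu)$ that is independent of $(e,X,U)$, with $\E(N_k^*-R_k/\sqrt k)^2\to0$.
\end{lemma}

Proof. Given $(X,U,\nu)$, the $\eta_j$ are i.i.d.\ standard normal, which gives the independence. So $e$ is Gaussian with constant spectral density $1/(2\pi)$. By Parseval's identity,
\[
\mathrm{Var}\{\E(R_k\mid e)\}=\sum_j\mathrm{Cov}(R_k,e_j)^2=\|\beta(z)(z+\dots+z^k)\|^2\leq C^2\|1-z^k\|^2=2C^2.
\]
The Gaussian residual $R_k-\E(R_k\mid e)$ is independent of $e$. Standardize it to obtain $N_k^*$.

\begin{lemma}\label{l:reg}
Suppose $Z_t=\zeta_t$ for $p<t\leq T$, where $(\zeta_t)_{t\in\mathbb Z}$ is a function of $(X,\xi,U,\nu)$ that commutes with the shift by one block. Suppose that $\zeta_t$ involves no $X_s$ with $s>t$ and has a finite moment of some order above four. If $\liminf_T\E(S_T^2)/T>0$, then almost every $Y(\bullet)$ is regular.
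\end{lemma}

Proof. A Gaussian sequence with a spectral density is mixing, and the other ingredients are i.i.d.\ over blocks. So the block shift is ergodic. The supremum of the ergodic averages of a function in $L^r$, $r>1$, is integrable (Wiener, 1939). Hence $\ER(\sup_TT^{-1}\sum_{t=1}^T\zeta_t^4)$ is almost surely finite, which gives the moment condition.

Let $D_s^*=\Delta_s(\zeta_s+\dots+\zeta_{s+m})$. By the ergodic theorem, the averages of $\E_{s-1}\{(D_s^*)^2\}$ converge to a constant $\omega^2$, almost surely and in mean. We have $D_s=D_s^*$ for $p<s\leq T-m$. Each of the other terms, of which there are at most $p+m$, has bounded $\E(D_s^2)$, and has $\ER(D_s^2)=O(\sqrt T)$ by the moment condition. So $\omega^2=\lim_T\E(S_T^2)/T>0$, and Fubini's theorem gives the required convergence for almost every $Y(\bullet)$.

\subsection{Proof of Theorem \ref{t:gauss}}\label{a:gauss}

Let $v_0=v_m(\psi)$. Taking $\beta=z^m$ shows that $v_0\geq\psi_0^2>0$. Given a small $\epsilon>0$, choose a damped $\beta$ such that $c=\Lambda_m(\psi\beta)$ lies in $[(1-\epsilon)\sqrt{v_0},\sqrt{v_0}]$. Take $\ell=1$, let $\theta=\psi\beta$, and define
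\[
\zeta_t=\mu+\psi(L)e_t=\mu+\sum_{k\geq0}\theta_kX_{t-k}\xi_{t-k}+\psi(L)\nu_t,\qquad Y_t^{\mathrm{obs}}=X_{t-p}\zeta_t/2.
\]
The outcome at time $t$ involves no later treatment, so this defines a prior. By Lemma \ref{l:core} its observed law is $P$. The data are functions of $(e,X)$, so they are independent of $N_T^*$.

For $p<t\leq T$ and $1\leq s\leq t$ we have $\Delta_sZ_t=\theta_{t-s}\eta_s$. So $D_s=c\,\eta_s$ for $p<s\leq T-m$, and $S_T-cR_T$ is bounded in $L^2$. Lemma \ref{l:reg} applies, and so does Lemma \ref{l:floor} with $N_T=N_T^*$. Letting $\epsilon\to0$ proves (A), (B) and (C).

For attainment, take any prior with observed law $P$. Apply Theorem \ref{t:bound}, averaged over the prior, with the $k$ lag predictors used in the proof of Theorem \ref{t:ci}(iii). Letting $T\to\infty$ and then $k\to\infty$ gives $\limsup_T\E(S_T^2)/T\leq v_0$. Next, $\zeta$ is ergodic, so Theorem \ref{t:ci}(iii) holds under $P$. By (\ref{eq:dom}), $(\widehat V_*/T)^{1/2}$ is bounded in $L^2$, and hence uniformly integrable. Therefore $\limsup_T\E_P\{(\widehat V_*/T)^{1/2}\}\leq\sqrt{v_0}$.

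\subsection{Proof of Theorem \ref{t:univ}}\label{a:univ}

We may take $p$ large, setting $\delta_p=1$ otherwise. Let $\ell=\lceil\log p\rceil\leq p$, and write $m+1=(d+1)\ell+r$ with $0\leq r<\ell$. Choose a damped $\beta$ with $\Lambda_d(\beta)\geq G_d-1$.

\medskip
\emph{Step 1: the prior.} Draw the past $y_{\leq0}$ from its law, independently of everything else. For $j=1,2,\dots$, generate block $j$ from its conditional law given $y_{<t_j}$, in two stages. First treat the signs $X_{t-p}$ as constants, and set
\[
B_j=\sum_{t\text{ in block }j}X_{t-p}\,y_t
\]
equal to the $\Phi(e_j)$ quantile of its conditional law. Then use $U_j$ to draw the block given $B_j$. Put $Y_t^{\mathrm{obs}}=y_t$.

As $\ell\leq p$, block $j$ involves no treatment after time $t_j$, so this defines a prior. The pairs $(e_j,U_j)$ are i.i.d.\ and independent of $(X,y_{\leq0})$. So, given $X$, the sequence $y$ has its prescribed law, and the observed law is $P$. The data are functions of $(e,U,X,y_{\leq0})$, so they are independent of each $N_k^*$. By stationarity, $\E(e_jB_j)=\rho_\ell\,\sigma\sqrt\ell$ for a number $\rho_\ell\in[0,1]$ that depends only on $\ell$ and the law of $y$.

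\medskip
\emph{Step 2: $\rho_\ell\to1$.} We use the two-copy argument of Hoeffding (1952). Let $y'$ be a copy of $y$ with the same past $y_{\leq0}$, conditionally independent of $y$ given that past. Let $r_h$ be the $L^4$ norm of $\E(y_h\mid y_{\leq0})$. Then $r_h\to0$, by stationarity and reverse martingale convergence. For $1\leq s\leq t$, conditioning first on $y_{\leq s}$ shows that $\E(y_sy_t\mid y_{\leq0})$ has $L^2$ norm at most $r_0r_{t-s}$. Hence
\[
\E\Bigl(\frac1\ell\sum_{t=1}^\ell y_ty_t'\Bigr)^2=\frac1{\ell^2}\sum_{s,t=1}^\ell\E\bigl[\{\E(y_sy_t\mid y_{\leq0})\}^2\bigr]\longrightarrow0.
\]
By the ergodic theorem, $\ell^{-1}\sum_{t\leq\ell}y_t^2\to\sigma^2$ and $\ell^{-1}\max_{t\leq\ell}y_t^2\to0$, and the same holds for $y'$.

Let $f_\ell(u)$ be the characteristic function of $B_1/\sqrt\ell$ given $(X,y_{\leq0})$. Averaging over the signs,
\begin{align*}
\E f_\ell(u)&=\E\prod_{t=1}^\ell\cos(uy_t/\sqrt\ell)\longrightarrow e^{-u^2\sigma^2/2},\\
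\E|f_\ell(u)|^2&=\E\prod_{t=1}^\ell\cos\{u(y_t-y_t')/\sqrt\ell\}\longrightarrow e^{-u^2\sigma^2}.
\end{align*}
So $f_\ell(u)\to e^{-u^2\sigma^2/2}$ in probability, and the conditional law of $B_1/\sqrt\ell$ converges in probability to $N(0,\sigma^2)$. Its quantiles then converge, so $B_1/\sqrt\ell-\sigma e_1\to0$ in probability. This difference is bounded in $L^2$, so its product with $e_1$ is uniformly integrable. Hence $\rho_\ell\to1$.

\medskip
\emph{Step 3: the covariance of $S_T$ and $\eta_i$.} Let $t$ lie in block $j$, with $p<t\leq T$. If $k>j$, then $e_k$ is independent of $Z_t$. If $k<j$, integrating out $(e_j,U_j)$ gives
\[
\E(Z_te_k)=2\,\E\{X_{t-p}\,\E(y_t\mid y_{<t_j})\,e_k\}=0.
\]
This vanishes because $y_{<t_j}$ and $e_k$ are functions of $(e,U,y_{\leq0})$ and of the $X_s$ with $s<t_j-p$, which are jointly independent of $X_{t-p}$. Since $\E(\eta_i\mid e,U,X,y_{\leq0})=\sum_{k\geq i}\beta_{k-i}e_k$, we obtain
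\[
\E(Z_t\eta_i)=\beta_{j-i}\,\E(Z_te_j),\qquad\text{where }\beta_k=0\text{ for }k<0.
\]

For $i\geq1$, $\E_{t-m-1}\eta_i$ equals $\eta_i$ if $t>t_i+m$, and is zero otherwise. Conditional expectation is self-adjoint, so
\[
\E(S_T\eta_i)=\sum_t\E\{Z_t(\eta_i-\E_{t-m-1}\eta_i)\}=\sum_{t=t_i}^{t_i+m}\E(Z_t\eta_i).
\]
This is bounded uniformly in $i$ and $T$. If $p<t_i\leq T-m$, the sum covers $d+1$ whole blocks and $r$ further times. The whole blocks contribute $2\sigma\sqrt\ell\,\rho_\ell\Lambda_d(\beta)$. The rest is at most $2\sigma\sqrt\ell$ in absolute value, because $|\beta_{d+1}|\leq1$ and the $Z_t$ are uncorrelated with variance $4\sigma^2$. For these $i$, therefore,
\[
\E(S_T\eta_i)\geq2\sigma\sqrt\ell\,(\rho_\ell G_d-2).
\]

\medskip
\emph{Step 4: conclusion.} Let $v_0=4\sigma^2G_m^2$ and $N_T=N^*_{\lceil T/\ell\rceil}$. Theorem \ref{t:hac} gives $\E(S_T^2)\leq\E_P(\widehat V_{\mathrm L})=nv_0$. Summing the last display over $i$ and using Lemma \ref{l:core},
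\[
\limsup_T\E\bigl(S_T/\sqrt{Tv_0}-N_T\bigr)^2\leq2-2(\rho_\ell G_d-2)/G_m.
\]
As $p\to\infty$ we have $\rho_\ell\to1$, $G_m-G_d=O(\log\ell)$ and $G_m\geq G_p\sim\pi^{-1}\log p$. So the right side tends to zero, uniformly in $q$. Lemma \ref{l:floor} now gives (A) and (B).

If the $y_t$ are i.i.d., the rule for block $j$ does not use $y_{<t_j}$, so it extends to all $j\in\mathbb Z$. Lemma \ref{l:reg} then applies with $\zeta_t=2X_{t-p}y_t$, and Lemma \ref{l:floor} gives (C).

\end{document}
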